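\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\fisher}{\mathrm{FI}}
\newcommand{\scrL}{\mathscr{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
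\newcommand{\by}{\mathbf{y}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Es}{\mathfrak{E}_{\mathrm{stat}}}
\newcommand{\Eo}{\mathfrak{E}_{\mathrm{opt}}}
\newcommand{\alg}{\textup{\texttt{F$^2$BMLD}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}

\title{A Sharp Convergence Threshold for Bilevel Mean-Field Langevin Dynamics in Instrumental Variable Regression:\\ Optimization and Generalization without a Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Nitanda, Gretton and Suzuki introduced \alg, a first-order penalty algorithm that trains two-layer networks for nonparametric instrumental variable regression. Their convergence bound has an error floor that no amount of computation removes, and they expected that no choice of the noise levels $\sigma_1,\sigma_2$ and the multiplier $\lambda$ would make the total error vanish. We remove the floor. For neurons bounded by $R$ and outcomes bounded by $M\ge R$, the same algorithm converges to the global optimum, at an exponential rate independent of the widths, if $\sigma_2>R^2\lambda^2/(1+\lambda)$ or if $\sigma_1\sigma_2>R^3(R+M)/2$. The first threshold is optimal among conditions that do not involve $\sigma_1$. For small $\sigma_1$, the second is optimal within a factor of $10$ among conditions that do not involve $\lambda$. In well-specified models neither condition is needed to reach statistical accuracy: for every fixed $\lambda\in(0,1]$, the last iterate attains projected risk $O(n^{-1/2})$ from $n$ samples. The earlier bound is at best of order $n^{-1/3}$ and concerns an exact minimizer.
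\end{abstract}

\section{Introduction}

Nonparametric instrumental variable regression (NPIV) estimates the effect of a treatment $A$ on an outcome $Y$ when the noise may be correlated with $A$ \citep{newey}. Given an instrument $W$, the model is
\begin{align}\label{eq:npiv}
Y=h_\circ(A)+U,\qquad \E[U\mid W]=0 .
\end{align}
With $Th=\E[h(A)\mid W]$, this says $Th_\circ=\E[Y\mid W]$. Two-stage least squares (2SLS) with neural networks uses one network for $h$ and a second one for $Th$ \citep{xu}. Since the target of the second network depends on the first, training is a bilevel problem.

Chen, Nitanda, Gretton and Suzuki \citep{source} lift this problem to probability measures, replace the first stage by a penalty with multiplier $\lambda$, and minimize the result by noisy gradient descent with noise levels $\sigma_1,\sigma_2$. They call the algorithm \alg. Their main theorem assumes $\sigma_1\sigma_2\mathfrak c\ge4R^3\lambda$ for a slack parameter $\mathfrak c$, and bounds the optimization gap up to a term proportional to $\mathfrak c^2$. The resulting bound on the mean squared error of the trained network is never below $16R^5\lambda/(\sigma_1\sigma_2)$. Their generalization bound is small only if $\sigma_1,\sigma_2$ are small and $\lambda\sigma_1$ is large. The two bounds therefore cannot both be small, which they interpret as a trade-off inherent in the method.

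We analyze the same algorithm and obtain the following results.
\begin{enumerate}
\item \emph{Convergence without a floor} (Theorem~\ref{thm:main}). If
\begin{align}\label{eq:simple}
\sigma_2>\min\Big\{\frac{R^2\lambda^2}{1+\lambda},\ \frac{R^3(R+M)}{2\sigma_1}\Big\},
\end{align}
then \alg{} reaches the global optimum to any accuracy at fixed regularization. Under the second branch the rate is uniform in $\lambda$, and the algorithm also solves the original bilevel problem (Corollary~\ref{cor:bilevel}).
\item \emph{Sharpness} (Theorem~\ref{thm:sharp}). The first branch of \eqref{eq:simple} cannot be lowered, and the second cannot be lowered by a factor of $10$. In the examples, the algorithm stays away from every global optimum for a number of steps exponential in the width.
\item \emph{Vanishing total error} (Theorem~\ref{thm:gen}). Under the statistical assumptions of \citep{source}, we bound the risk of the last iterate for all $\lambda\le1$ and all $\sigma_1,\sigma_2>0$, whether or not \eqref{eq:simple} holds. With $\lambda$ fixed, the rate is $n^{-1/2}$.
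\end{enumerate}

\paragraph{Structure of the paper:}
Section~\ref{sec:2sls} sets up 2SLS, and Section~\ref{sec:mfld} gives two general results on mean-field Langevin dynamics (MFLD). Section~\ref{sec:bi} recalls the algorithm and bounds the curvature of its objective. Sections~\ref{sec:conv} and~\ref{sec:gen} treat convergence and generalization. Section~\ref{sec:concl} lists limitations, and Section~\ref{sec:proofs} contains the proofs.

\subsection{Related work}

\textbf{NPIV and 2SLS:}
The closest work is \citep{source}, from which we take the formulation, the algorithm and the assumptions. Statistical rates for global minimizers of neural 2SLS appear in \citep{kim}. El Khoury et al.\ \citep{elkhoury} prove finite-sample stationarity bounds for bilevel least squares in the neural tangent kernel regime. Zhu et al.\ \citep{zhu} analyze a minimax method for conditional moment equations in the mean-field limit. The device of subtracting an optimal regression loss to cancel a conditional variance goes back at least to \citep{antos}. The same cancellation explains why a fixed $\lambda$ suffices in Section~\ref{sec:gen}.

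\medskip\noindent
\textbf{Mean field Langevin dynamics:}
For convex energies, convergence is proved in \citep{hu,nws,chizat}. We use the leave-one-out method of \citep{crw,nitanda25} and the interpolation method of \citep{vw,bala}. Monmarch\'e \citep{mon24} treats semi-convex energies whose negative curvature is small relative to a log-Sobolev constant, a constant whose available lower bound is exponentially small here. Log-Sobolev inequalities uniform in the number of particles, possibly with a defect, are derived from conditions on the free energy in \citep{bbd,wang25,mon26}, in some models up to the critical temperature. Thus it is known that entropy can compensate for weak convexity. Proposition~\ref{prop:weak} is an explicit form of this principle for bounded features. Metastability of non-convex particle systems is also well known, see \citep{mon25} and its references. Our contribution is to locate the transition for \alg{} and to show that it does not obstruct estimation.

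\medskip\noindent
\textbf{Bilevel optimization:}
The penalty method comes from \citep{shen,kwon}. For Euclidean problems with a strongly convex lower level, smoothness of the penalized objective uniformly in $\lambda$ is shown in \citep{cmz}. Proposition~\ref{prop:curv} contains an analogue for entropic lower levels.

\subsection{Notations}
We write $\kl(\mu,\mu')=\int\log\frac{\dd\mu}{\dd\mu'}\dd\mu$ and $\fisher(\mu,\mu')=\int|\nabla\log\frac{\dd\mu}{\dd\mu'}|^2\dd\mu$, and $\mathrm{Ent}$ is the negative differential entropy. The letters $\mu$ and $\pi$ denote probability measures on the parameter spaces $\R^{d_x}$ and $\R^{d_z}$. Given weight decays $\zeta_1,\zeta_2>0$, put
\[
\nu_x=\calN(0,\tfrac{\sigma_2}{\zeta_2}\mathrm{Id}),\quad \nu_z=\calN(0,\tfrac{\sigma_1}{\zeta_1}\mathrm{Id}),\quad K(\mu)=\kl(\mu,\nu_x),\quad K(\pi)=\kl(\pi,\nu_z).
\]
Up to a constant, $\sigma_2K(\mu)$ equals the regularizer $\frac{\zeta_2}2\E_\mu|x|^2+\sigma_2\mathrm{Ent}(\mu)$ of \citep{source}, and likewise for $\pi$. Throughout,
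\[
\kappa=\lambda/(1+\lambda),
\]
and $C$ is an absolute constant that may change from line to line.

\section{Two-stage Least Squares Regression (2SLS)}\label{sec:2sls}

Let $\Psi_\ba(x)$ and $\Psi_\bw(z)$ be neurons with inputs $\ba,\bw$ and parameters $x,z$. The mean-field networks are $h_\mu(\ba)=\int\Psi_\ba\dd\mu$ and $g_\pi(\bw)=\int\Psi_\bw\dd\pi$. Stage I uses a law $\rho_1$ of $(\ba,\bw)$ and stage II a law $\rho_2$ of $(\bw,\by)$. The inner product and norm of $L^2(\rho_j)$ are $\ip\cdot\cdot_j$ and $\|\cdot\|_j$.

We call the design \emph{joint} if $\rho_1,\rho_2$ are marginals of one law $\rho$ of $(\ba,\bw,\by)$, empirical or not. This is the setting of the convergence theorem of \citep{source}. In that case we view all functions as elements of $L^2(\rho)$ and drop the index.

\begin{ass}[Bounded target]\label{ass:y}
$|\by|\le M$ almost surely.
\end{ass}

\begin{ass}[Bounded and smooth neurons]\label{ass:net}
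For every input, $\Psi_\ba$ and $\Psi_\bw$ are bounded by $R$, and their gradients in the parameter are bounded by $R$ and $R$-Lipschitz.
\end{ass}

Both assumptions are in force throughout, and we enlarge $M$ if necessary so that $M\ge R$. The Lipschitz condition is not listed among the assumptions of \citep{source}, but it is used there to prove Lipschitz continuity of the Wasserstein gradients. We need it only for the time discretization.

Define
\[
F_1(h,\pi)=\tfrac12\|g_\pi-h\|_1^2+\sigma_1K(\pi),\qquad U_2(\pi)=\tfrac12\|g_\pi-\by\|_2^2 .
\]
Let $\pi^*(h)$ minimize $F_1(h,\cdot)$ and put $g^*(h)=g_{\pi^*(h)}$. The mean-field 2SLS problem is
\begin{align}\label{eq:bilevel}
\min_\mu\ \scrL_\infty(\mu):=G_\infty(h_\mu)+\sigma_2K(\mu),\qquad G_\infty(h)=\tfrac12\|g^*(h)-\by\|_2^2 .
\end{align}

\section{Mean Field Langevin Dynamics (MFLD)}\label{sec:mfld}

Both loops of the algorithm fit the following framework. Let $H$ be a separable Hilbert space. Let $\psi:\R^d\to H$ and its derivative $D\psi$ be bounded by $R$, with $D\psi$ being $R$-Lipschitz. Let $G:H\to\R$ have an $L$-Lipschitz gradient, with $\|\nabla G(h)\|\le B$ for $\|h\|\le R$. In this section $\nu=\calN(0,\frac\sigma\zeta\mathrm{Id})$, $K=\kl(\cdot,\nu)$ and $h_\mu=\int\psi\,\dd\mu$. For $X=(x^1,\dots,x^N)$ put $h_X=\frac1N\sum_i\psi(x^i)$. For a law $q$ of $X$, put $K_N(q)=\frac1N\kl(q,\nu^{\otimes N})$ and
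\[
\scrL(\mu)=G(h_\mu)+\sigma K(\mu),\qquad \scrL^N(q)=\E_qG(h_X)+\sigma K_N(q).
\]
We only consider laws with $K_N(q)<\infty$.

The particles start i.i.d.\ from $\mu_0$, where $K(\mu_0)<\infty$. With a step size $\gamma\le1/\zeta$, they follow
\begin{align}\label{eq:iter}
x^i_{s+1}=x^i_s-\gamma\big(\zeta x_s^i+D\psi(x_s^i)^*v_s\big)+\sqrt{2\sigma\gamma}\,\xi^i_s,\qquad \E\|v_s-\nabla G(h_{X_s})\|^2\le\varepsilon^2 .
\end{align}
Here $v_s$ is a possibly biased estimate of the gradient. The $\xi_s^i$ are independent standard Gaussians, independent of $v_s$ and of the past. Let $q_s$ be the law of $X_s$, and define
\begin{equation}\label{eq:const}
\begin{gathered}
\varrho=\zeta e^{-2RB/\sigma},\qquad \Delta_0=2RB+\sigma K(\mu_0),\\
\err=R^2\varepsilon^2+(\zeta+RB+R^2L)^2\Big[12\gamma^2\big(\zeta^2\E_{\mu_0}|x|^2+R^2(B+\varepsilon)^2\big)+8\gamma\sigma d\Big].
\end{gathered}
\end{equation}

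Let $q_*\propto e^{-NG(h_X)/\sigma}\nu^{\otimes N}$. Write $q^i$ and $q_*^i$ for the conditional laws of $x^i$ given the other particles $X^{-i}$. We measure progress through
\[
\calD(q)=\frac1N\sum_{i=1}^N\E_q\,\kl(q^i,q_*^i).
\]

\begin{prop}[Descent]\label{prop:descent}
Suppose that $c>0$ and $\mathsf l\in\R$ satisfy $\sigma\calD(q)\ge c(\scrL^N(q)-\mathsf l)$ for all $q$. Then, for every $S$,
\[
\scrL^N(q_S)-\mathsf l\le e^{-c\varrho\gamma S}\big(\scrL^N(q_0)-\mathsf l\big)+\frac{\err}{c\varrho}.
\]
If $\mathsf l\ge\min\scrL$, then $\scrL^N(q_0)-\mathsf l\le\Delta_0$.
\end{prop}

\begin{prop}[Weakly convex energies]\label{prop:weak}
Suppose that $G+\frac{L_-}2\|\cdot\|^2$ is convex, where $0\le L_-\le L$ and $\theta:=R^2L_-/\sigma<1$. Then $\scrL$ has a unique minimizer $\mu^*$, and
\begin{align}\label{eq:growth}
\scrL(\mu)-\scrL(\mu^*)\ge(1-\theta)\sigma\,\kl(\mu,\mu^*).
\end{align}
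Put $\calH(q)=\scrL^N(q)-\scrL(\mu^*)$. For all $q$ and all measurable $f$ with $|f|\le R$,
\begin{align}
\sigma\calD(q)&\ge(1-\theta)\Big(\calH(q)-\frac{3R^2L}N\Big),\label{eq:PL}\\
\E_q\Big(\frac1N\sum_if(x^i)-\int f\dd\mu^*\Big)^2&\le\frac{8R^2}{1-\theta}\Big(\frac{\calH(q)}\sigma+\frac1{(1-\theta)N}\Big).\label{eq:output}
\end{align}
\end{prop}

Section~\ref{sec:proof3} proves both propositions. The floor in \citep{source} arises from bounding a squared output error by the square root of a relative entropy. The bounds behind \eqref{eq:PL} and \eqref{eq:output} are linear in the entropy.

\section{Bilevel Mean Field Langevin Dynamics}\label{sec:bi}

\subsection{Penalty gradient method}

Minimizing the Lagrangian of \citep{source} over the stage I measure leaves
\begin{align}\label{eq:pen}
\scrL_\lambda(\mu)=G_\lambda(h_\mu)+\sigma_2K(\mu),\qquad G_\lambda(h)=\min_\pi\{U_2(\pi)+\lambda F_1(h,\pi)\}-\lambda\min_\pi F_1(h,\pi).
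\end{align}
Let $\tilde\pi(h)$ attain the first minimum and put $\tilde g(h)=g_{\tilde\pi(h)}$.

\begin{lem}[Gradient of $G_\lambda$]\label{lem:grad}
For any design, $\nabla G_\lambda(h)=\lambda(g^*(h)-\tilde g(h))$. This gradient is $\lambda$-Lipschitz and bounded by $2\lambda R$ in $\|\cdot\|_1$.
\end{lem}

One step of \alg{} \citep[Algorithms 1 and 2]{source} is as follows. Let $\hat h_s=\frac1{N_x}\sum_i\Psi_\cdot(x_s^i)$ be the current network.
\begin{itemize}
\item \emph{Inner loop.} Run $T_{\rm in}$ steps of \eqref{eq:iter} with exact gradients on each of $F_1(\hat h_s,\cdot)$ and $F_1(\hat h_s,\cdot)+U_2/\lambda$. Each run uses $N_z$ fresh particles drawn from a law $\pi_0$ with $K(\pi_0)<\infty$, and a step size $\alpha\le1/\zeta_1$. (In the notation of \citep{source}, $\beta=\alpha/\lambda$.) Call the two resulting networks $g_s$ and $\tilde g_s$.
\item \emph{Outer loop.} With $\gamma\le1/\zeta_2$, set
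\[
x^i_{s+1}=x_s^i-\gamma\Big(\zeta_2x_s^i+\lambda\,\E_{\rho_1}\big[(g_s-\tilde g_s)(\bw)\nabla\Psi_\ba(x_s^i)\big]\Big)+\sqrt{2\sigma_2\gamma}\,\xi_s^i .
\]
\end{itemize}
The outer loop is \eqref{eq:iter} with $G=G_\lambda$, $\psi(x)=\Psi_\cdot(x)$, $v_s=\lambda(g_s-\tilde g_s)$ and $(\sigma,\zeta,d,N)=(\sigma_2,\zeta_2,d_x,N_x)$. The gap bounded in the main theorem of \citep{source} is
\[
\calH(S)=\scrL_\lambda^{N_x}(q_S)-\min\scrL_\lambda .
\]

\subsection{Curvature of the penalized objective}

The weak convexity constant in \citep{source} is of order $\lambda/\sigma_1$. The next result gives one bound free of $\sigma_1$ and another free of $\lambda$.

\begin{prop}[Curvature]\label{prop:curv}
Suppose that the design is joint, and put
\begin{align}\label{eq:BL}
B=\kappa(R+M),\quad L_-=\min\Big\{\frac{\lambda\kappa R^2}{R^2+\kappa\sigma_1},\frac{R(R+M)}{2\sigma_1}\Big\},\quad L=\min\Big\{\lambda,1+\frac{R(R+M)}{2\sigma_1}\Big\}.
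\end{align}
Then $G_\lambda$ is twice continuously differentiable on $L^2(\rho)$, and
\[
\|\nabla G_\lambda\|\le B,\qquad -L_-\preceq\nabla^2G_\lambda\preceq L,\qquad \kappa G_\infty\le G_\lambda\le G_\infty .
\]
\end{prop}

Lemma~\ref{lem:grad} and Proposition~\ref{prop:curv} are proved in Section~\ref{sec:proof4}.

\section{Convergence of \alg}\label{sec:conv}

The results of this section are proved in Section~\ref{sec:proof5}.

\subsection{Convergence of the inner loop}

\begin{prop}[Inner-loop error]\label{prop:inner}
Let $\varrho_z,\Delta_z,\err_z$ be the constants \eqref{eq:const} for $(B,L,\varepsilon)=((R+M)/\kappa,1/\kappa,0)$ and $(\sigma,\zeta,d,\gamma,\mu_0)=(\sigma_1,\zeta_1,d_z,\alpha,\pi_0)$. For any design, the outer loop satisfies the error condition in \eqref{eq:iter} with
\[
\varepsilon^2=\frac{32\lambda^2R^2}{\sigma_1}\Big(e^{-\varrho_z\alpha T_{\rm in}}\Delta_z+\frac{3R^2/\kappa+\sigma_1}{N_z}+\frac{\err_z}{\varrho_z}\Big).
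\]
\end{prop}

Since $\err_z=O(\alpha)$, this $\varepsilon$ can be made arbitrarily small. The theorems below hold for any inner solver that meets the error condition in \eqref{eq:iter}.

\subsection{Convergence of the outer loop}

\begin{theorem}[Convergence bound]\label{thm:main}
Suppose that Assumptions~\ref{ass:y} and~\ref{ass:net} hold and that the design is joint. Take $B,L_-,L$ from \eqref{eq:BL}, and let $\varrho,\Delta_0,\err$ be the corresponding outer-loop constants \eqref{eq:const}. Assume that
\[
\theta:=R^2L_-/\sigma_2<1,
\]
which holds under \eqref{eq:simple}. Then $\scrL_\lambda$ has a unique minimizer $\mu_\lambda^*$, and for all $S$ and $N_x$,
\begin{align}\label{eq:main}
\calH(S)\le e^{-(1-\theta)\varrho\gamma S}\Delta_0+\frac{3R^2L}{N_x}+\frac{\err}{(1-\theta)\varrho}.
\end{align}
Moreover, for every input $\ba$,
\begin{align}\label{eq:mainout}
\E\big(\hat h_S(\ba)-h_{\mu_\lambda^*}(\ba)\big)^2\le\frac{8R^2}{1-\theta}\Big(\frac{\calH(S)}{\sigma_2}+\frac1{(1-\theta)N_x}\Big).
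\end{align}
For an arbitrary design, the same conclusions hold with $(B,L_-,L)=(2\lambda R,\lambda,\lambda)$, provided that $\sigma_2>R^2\lambda$.
\end{theorem}

Here $\err=O(\gamma+\varepsilon^2)$, so each term of \eqref{eq:main} can be driven to zero without changing the objective.

\begin{rem}[Comparison with the earlier bound]
For a joint design, $\theta\le R^4\lambda/(\sigma_1\sigma_2)$. Hence the condition of \citep{source} implies ours for every $\mathfrak c<4/R$, and whenever our condition fails, their bound on the output error is at least $16R$. Their log-Sobolev constant decays exponentially in $\lambda^2\sqrt{d_x}$. Our $\varrho$ is at least $\zeta_2e^{-2R(R+M)/\sigma_2}$ for all $\lambda$ and $d_x$.
\end{rem}

\begin{rem}[Iteration and particle complexity]
Fix the problem and its regularization. To make \eqref{eq:mainout} at most $\delta$, it suffices to take $\gamma,\alpha\asymp\delta$ and
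\[
N_x,N_z=O(\delta^{-1}),\qquad S,T_{\rm in}=O(\delta^{-1}\log\delta^{-1}).
\]
The orders in \citep{source} are $\delta^{-2}$ for $N_x,S$ and $\delta^{-4}$ for $N_z,T_{\rm in}$, up to logarithms, and they require $\sigma_1\sigma_2\ge4R^3\lambda/\delta$.
\end{rem}

\begin{cor}[The original bilevel problem]\label{cor:bilevel}
Suppose that the design is joint and $\theta_\infty:=R^3(R+M)/(2\sigma_1\sigma_2)<1$. Then Theorem~\ref{thm:main} applies for every $\lambda>0$ with $\theta\le\theta_\infty$. Problem \eqref{eq:bilevel} has a unique solution $\mu^*_\infty$, and
\[
\sup_\ba\big(h_{\mu_\lambda^*}(\ba)-h_{\mu^*_\infty}(\ba)\big)^2\le\frac{R^2(R+M)^2}{(1-\theta_\infty)\sigma_2(1+\lambda)}.
\]
\end{cor}

\subsection{Sharpness of the threshold}

Given $R,M,\lambda,\sigma_1,\sigma_2$, an \emph{instance} consists of a joint design, neurons and weight decays satisfying Assumptions~\ref{ass:y} and~\ref{ass:net}.

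\begin{defi}[Trapping instance]
An instance is \emph{trapping} if there is $c>0$ with the following property. Start the outer loop from $\mu_0=\nu_x$, with any $\gamma\le c$ and any $N_x,S,\varepsilon$. Then, with probability at least
\[
1-(S+1)\big(e^{-cN_x}+\varepsilon^2/c^2\big),
\]
we have $\|\hat h_s-h_{\mu^*}\|\ge c$ for all $s\le S$ and all global minimizers $\mu^*$ of $\scrL_\lambda$.
\end{defi}

\begin{theorem}[Lower bound]\label{thm:sharp}
Let $M\ge R>0$.
\begin{enumerate}
\item If $\sigma_2<R^2\lambda^2/(1+\lambda)$, a trapping instance exists for every sufficiently small $\sigma_1$.
\item If $\sigma_1\le R^2/16$ and $\sigma_1\sigma_2\le R^3M/10$, a trapping instance exists for every sufficiently large $\lambda$.
\end{enumerate}
\end{theorem}

On a trapping instance, even an exact inner solver needs a number of outer steps exponential in $N_x$. So no rate independent of the width is possible there. As $R^3(R+M)/2\le R^3M$, part 2 matches the second branch of \eqref{eq:simple} within a factor of $10$.

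\section{Generalization of \alg}\label{sec:gen}

Let $P$ satisfy \eqref{eq:npiv} with $|Y|\le M$. Let $\rho_1$ be the empirical law of $m$ i.i.d.\ draws of $(A,W)$, and $\rho_2$ that of $n$ i.i.d.\ draws of $(W,Y)$. The two samples may be independent, as in \citep{source}, or may come from the same observations. We write $\|\cdot\|_P$ for the $L^2(P)$ norm.

\begin{ass}[Stage II is well specified]\label{ass:2}
$h_\circ=h_{\mu_\circ}$ for some $\mu_\circ$ with $K(\mu_\circ)\le M_x$.
\end{ass}

\begin{ass}[Stage I is well specified]\label{ass:1}
There are $M_z,\tau\ge0$ with the following property. Whenever $K(\mu)\le K(\mu_\circ)+2R^2/\sigma_2$, we have $Th_\mu=g_\pi$ for some $\pi$ with $K(\pi)\le M_z+\tau K(\mu)$.
\end{ass}

With $\tau=0$ these are the assumptions of \citep{source}. Allowing $\tau>0$ weakens them. For $\delta\in(0,1)$, put $\eta=2RM/\sqrt{\min(m,n)}$, $\ell=\log(6/\delta)$ and
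\[
\Es=\frac{\sigma_2M_x}\lambda+\sigma_1M_z+\eta^2\Big(\frac1{\lambda\sigma_1}+\frac\lambda{\sigma_2}\Big)+\eta\sqrt\ell .
\]

\begin{theorem}[Generalization bound for the last iterate]\label{thm:gen}
There are absolute constants $c_0,C>0$ such that the following holds. Suppose that Assumptions~\ref{ass:y}--\ref{ass:1} hold, $0<\lambda\le1$ and $\tau\lambda\sigma_1\le c_0\sigma_2$. Take the outer-loop constants \eqref{eq:const} with $B=2\lambda R$ and $L=\lambda$, and put
\[
\Eo=\frac{R^2}{\sqrt{N_x}}+\frac1\lambda\Big(e^{-\varrho\gamma S/15}\Delta_0+\frac\err\varrho\Big).
\]
With probability at least $1-\delta$ over the data, for all $S$ and $N_x$,
\[
\E\|T(\hat h_S-h_\circ)\|_P^2\le C(\Es+\Eo),\qquad \calH(S)\le C\lambda(\Es+\Eo).
\]
The expectation is over the randomness of the algorithm.
\end{theorem}

Section~\ref{sec:proof6} gives the proof. To see why $\lambda$ need not be large, replace the stage I class by all of $L^2(P_W)$, drop its regularizer, and use population losses. Then $G_\lambda(h)$ equals $\frac\kappa2\|T(h-h_\circ)\|_P^2$ plus a constant, so $\lambda$ only rescales the loss. The proof shows that the actual gradient behaves in this way, up to statistical error, along every segment issuing from $h_\circ$.

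\begin{rem}[No trade-off in $\lambda$]
Take $m=n$, and keep $\nu_x,\nu_z,\delta$ and the constants in the assumptions fixed. For any fixed $\lambda\le1$, the choice $\sigma_1\asymp\sigma_2\asymp n^{-1/2}$ gives $\Es=O(n^{-1/2})$, and Proposition~\ref{prop:inner} lets us make $\Eo$ equally small. The bound of \citep{source} for an exact minimizer contains $\sigma_2+(\sigma_2n)^{-1/2}$, which is at least of order $n^{-1/3}$.

Consistency is also compatible with exact global convergence. With one common sample, take $\lambda\asymp\sigma_1\asymp n^{-1/3}$ and $\sigma_2=2R^2\lambda^2$. Then $\theta\le1/2$ in Theorem~\ref{thm:main}, and $\Es=O(n^{-1/3})$. If $\tau>0$, the constant in $\sigma_1$ is taken small enough in both choices.
\end{rem}

\section{Conclusion}\label{sec:concl}

\alg{} converges globally with no error floor above the threshold \eqref{eq:simple}, and it can be trapped below it. In well-specified models it reaches statistical accuracy on both sides of the threshold, with a fixed multiplier.

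Three limitations remain. (i) As in \citep{source}, our bounds on the iteration counts and the inner width grow exponentially in the inverse noise levels, so we do not obtain the rate $n^{-1/2}$ in polynomial time. (ii) Theorem~\ref{thm:gen} is restricted to $\lambda\le1$. (iii) It controls the projected risk, and we do not claim that its rate is minimax.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section~\ref{sec:mfld}}\label{sec:proof3}

We use two standard facts. First, if $f$ takes values in a Hilbert space and $\|f\|\le R$, Pinsker's inequality gives
\begin{align}\label{eq:pinsker}
\Big\|\int f\,\dd(\mu-\mu')\Big\|^2\le2R^2\,\kl(\mu,\mu').
\end{align}
Second, $\scrL$ has a minimizer, because $K$ has weakly compact sublevel sets and $\mu\mapsto h_\mu$ is continuous from the weak topology to $H$. Let $\mu^*$ be any minimizer. Comparing it with $(1-t)\mu^*+t\mu$, using convexity of $K$ and letting $t\to0$ gives
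\begin{align}\label{eq:foc}
\ip{\nabla G(h_{\mu^*})}{h_{\mu^*}-h_\mu}+\sigma K(\mu^*)\le\sigma K(\mu)\quad\text{for all }\mu .
\end{align}
By the Gibbs variational principle, this means
\begin{align}\label{eq:gibbs}
\mu^*\propto\exp\big(-\ip{\nabla G(h_{\mu^*})}{\psi}/\sigma\big)\,\nu .
\end{align}

\begin{lem}[Averaging]\label{lem:avg}
Let $X\sim q$, and let $\bar\mu_X$ be the average over $i$ of the conditional law of $x^i$ given $x^1,\dots,x^{i-1}$. For every $\mu$ and every Hilbert-valued $f$ with $\|f\|\le R$,
\[
\E\,\kl(\bar\mu_X,\mu)\le\frac1N\kl(q,\mu^{\otimes N}),\qquad \E\Big\|\frac1N\sum_if(x^i)-\int f\dd\bar\mu_X\Big\|^2\le\frac{R^2}N .
\]
\end{lem}
\begin{proof}
The first bound follows from convexity and the chain rule for relative entropy. The second expression is an average of $N$ martingale differences, each with second moment at most $R^2$.
\end{proof}

For $K(\mu)<\infty$, define
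\[
\calV(q,\mu)=\E_q\ip{\nabla G(h_X)}{h_X-h_\mu}+\sigma K_N(q)-\sigma K(\mu),\qquad \calD_\mu(q)=\frac1N\sum_i\E_q\kl(\mu,q^i_*).
\]
The quantity $\calD_\mu(q)$ is finite, since $\log(\dd q_*^i/\dd\nu)$ is bounded.

\begin{lem}[Leave-one-out inequality]\label{lem:loo}
$\sigma\calD(q)\ge\calV(q,\mu)+\sigma\calD_\mu(q)-2R^2L/N$.
\end{lem}
\begin{proof}
Let $f_i(x)$ be the value of $NG(h_X)$ when $x^i$ is replaced by $x$. Since $q_*^i\propto e^{-f_i/\sigma}\nu$,
\[
\sigma\kl(q^i,q_*^i)-\sigma\kl(\mu,q_*^i)=\int f_i\,\dd(q^i-\mu)+\sigma K(q^i)-\sigma K(\mu).
\]
Smoothness of $G$ gives $f_i(x)-f_i(x^i)\le\ip{\nabla G(h_X)}{\psi(x)-\psi(x^i)}+2R^2L/N$. Hence
\[
\E\int f_i\,\dd(q^i-\mu)\ge\E\ip{\nabla G(h_X)}{\psi(x^i)-h_\mu}-2R^2L/N .
\]
By convexity, $\E K(q^i)$ does not increase if we condition only on $x^1,\dots,x^{i-1}$. The chain rule then gives $\frac1N\sum_i\E K(q^i)\ge K_N(q)$. Averaging over $i$ proves the lemma.
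\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:descent}}

Let $V(X)=NG(h_X)+\frac\zeta2|X|^2$. Then $q_*\propto e^{-V/\sigma}$, and $\scrL^N(q)$ equals $\frac\sigma N\kl(q,q_*)$ plus a constant. Since $\|h_X-h_{X'}\|\le R|X-X'|/\sqrt N$, the gradient $\nabla V$ is Lipschitz with constant $\zeta+RB+R^2L$.

The function $f_i$ above has oscillation at most $2RB$. The Gaussian $\nu$ satisfies $\fisher(\cdot,\nu)\ge\frac{2\zeta}\sigma\kl(\cdot,\nu)$. By the Holley--Stroock lemma, perturbing the log-density by a function of oscillation $o$ costs at most a factor $e^{-o}$ in this inequality \citep[Chapter 5]{bgl}. Applying this to each $q_*^i$ and summing over $i$ gives
\begin{align}\label{eq:lsi}
\fisher(q,q_*)\ge\frac{2\varrho}\sigma N\calD(q).
\end{align}

Unrolling \eqref{eq:iter} writes $x_s^i$ as $(1-\gamma\zeta)^sx_0^i$, plus a geometrically weighted sum of the terms $-\gamma D\psi(x_k^i)^*v_k$, plus a Gaussian with covariance at most $\frac{2\sigma}\zeta\mathrm{Id}$. By Minkowski's inequality, the drift $b^i=\zeta x_s^i+D\psi(x_s^i)^*v_s$ satisfies
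\[
(\E|b^i|^2)^{1/2}\le\zeta(\E_{\mu_0}|x|^2)^{1/2}+2R(B+\varepsilon)+\sqrt{2\sigma\zeta d}.
\]
For $t\in[0,\gamma]$, let $Z_t=X_s-tb+\sqrt{2\sigma}\,\mathsf W_t$, where $\mathsf W$ is an independent Brownian motion. Let $p_t$ be the law of $Z_t$, so that $p_0=q_s$ and $p_\gamma=q_{s+1}$. As $\gamma\zeta\le1$, the quantity $\frac1N\E|Z_t-X_s|^2$ is at most the square bracket in \eqref{eq:const}. Also $\frac1N\E|\nabla V(X_s)-b|^2\le R^2\varepsilon^2$. Therefore $\frac1{2N}\E|\nabla V(Z_t)-b|^2\le\err$.

We now use the interpolation argument of \citep{vw,bala}. For $t>0$, the law $p_t$ is a Gaussian convolution and solves
\[
\partial_tp_t=\sigma\nabla\cdot\Big(p_t\nabla\log\frac{p_t}{q_*}\Big)+\nabla\cdot\big(p_t(\E[b\mid Z_t=\cdot\,]-\nabla V)\big).
\]
Integration by parts, Young's inequality and \eqref{eq:lsi} yield
\[
\frac{\dd}{\dd t}\scrL^N(p_t)\le-\frac{\sigma^2}{2N}\fisher(p_t,q_*)+\frac1{2N}\E|\nabla V(Z_t)-b|^2\le-c\varrho\big(\scrL^N(p_t)-\mathsf l\big)+\err .
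\]
There is no upward jump at $t=0$. Indeed, $\mathrm{Ent}(p_t)\le\mathrm{Ent}(p_0)+t\E|b|^2/(4\sigma)$, by the chain rule applied in both orders to the entropy of the law of $(Z_0,Z_t)$ relative to the symmetric measure $\dd X\,\calN(X,2\sigma t\,\mathrm{Id})(\dd X')$. Gr\"onwall's lemma over the $S$ steps proves the first claim. The second holds because $K_N(q_0)=K(\mu_0)$ and $G$ varies by at most $2RB$ on the ball of radius $R$. \qed

\subsubsection{Proof of Proposition~\ref{prop:weak}}

Let $\mu^*$ be a minimizer and $h^*=h_{\mu^*}$. By \eqref{eq:gibbs},
\[
\scrL(\mu)-\scrL(\mu^*)=\sigma\kl(\mu,\mu^*)+G(h_\mu)-G(h^*)-\ip{\nabla G(h^*)}{h_\mu-h^*}.
\]
Weak convexity and \eqref{eq:pinsker} give \eqref{eq:growth}, and hence uniqueness. Put
\[
u=h_X-h^*,\qquad Q=\tfrac{L_-}2\E_q\|u\|^2,\qquad k=\tfrac1N\kl(q,(\mu^*)^{\otimes N}).
\]
The same identity for $N$ particles gives the first inequality below, and weak convexity at $h_X$ gives the second:
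\begin{align}\label{eq:two}
\sigma k-Q\le\calH(q)\le\calV(q,\mu^*)+Q .
\end{align}

\emph{Proof of \eqref{eq:PL}.} The vector $u-\frac1N(\psi(x^i)-h_{q^i})$ depends only on $X^{-i}$. Hence
\[
\E\ip u{\psi(x^i)-h_{q^i}}=\tfrac1N\E\|\psi(x^i)-h_{q^i}\|^2\le R^2/N .
\]
It follows that
\[
\E\|u\|^2=\frac1N\sum_i\E\ip u{\psi(x^i)-h^*}\le\frac12\E\|u\|^2+\frac1{2N}\sum_i\E\|h_{q^i}-h^*\|^2+\frac{R^2}N .
\]
Insert $h_{q_*^i}$ between $h_{q^i}$ and $h^*$, and apply \eqref{eq:pinsker} and Minkowski's inequality. With $\calD=\calD(q)$ and $\calD'=\calD_{\mu^*}(q)$, this gives
\[
\E\|u\|^2\le2R^2\big(\sqrt{\calD}+\sqrt{\calD'}\big)^2+2R^2/N .
\]
Since $\theta(a+b)^2\le\frac\theta{1-\theta}a^2+b^2$, we obtain $Q\le\frac{\theta}{1-\theta}\sigma\calD+\sigma\calD'+R^2L/N$. Lemma~\ref{lem:loo} gives $\calV(q,\mu^*)\le\sigma\calD-\sigma\calD'+2R^2L/N$. The terms in $\calD'$ cancel in \eqref{eq:two}, leaving $\calH(q)\le\sigma\calD/(1-\theta)+3R^2L/N$.

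\emph{Proof of \eqref{eq:output}.} By Lemma~\ref{lem:avg} and \eqref{eq:pinsker}, both $\E\|u\|^2$ and the left side of \eqref{eq:output} are at most $R^2(\sqrt{2k}+N^{-1/2})^2$. Thus
\[
Q\le\theta\sigma\Big(\frac{2k}{1+\theta}+\frac1{(1-\theta)N}\Big),
\]
and \eqref{eq:two} gives $\frac{1-\theta}2k\le\frac{\calH(q)}\sigma+\frac\theta{(1-\theta)N}$. Substitute this in the bound $4R^2k+2R^2/N$ for the left side of \eqref{eq:output}, and use $8\theta+2(1-\theta)^2\le8$. \qed

\subsection{Proofs in Section~\ref{sec:bi}}\label{sec:proof4}

\subsubsection{Proof of Lemma~\ref{lem:grad}}

Both inner problems are strictly convex, so their minimizers are unique. By \eqref{eq:foc}, for every $\pi$,
\begin{align}
\ip{g^*-h}{g^*-g_\pi}_1+\sigma_1K(\pi^*)&\le\sigma_1K(\pi),\label{eq:vi1}\\
\ip{\tilde g-\by}{\tilde g-g_\pi}_2+\lambda\ip{\tilde g-h}{\tilde g-g_\pi}_1+\lambda\sigma_1K(\tilde\pi)&\le\lambda\sigma_1K(\pi).\label{eq:vi2}
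\end{align}
Let $g$ be either $g^*$ or $\tilde g$. Test the inequality at $h$ with the minimizer at $h'$, exchange the roles, and add. This gives $\|g(h)-g(h')\|_1^2\le\ip{g(h)-g(h')}{h-h'}_1$. Equivalently, $h\mapsto g(h)-h/2$ is $\frac12$-Lipschitz. So $g^*$, $\tilde g$ and $g^*-\tilde g$ are all $1$-Lipschitz.

The functions $\frac12\|h\|_1^2-\min_\pi F_1$ and $\frac12\|h\|_1^2-\min_\pi(F_1+U_2/\lambda)$ are suprema of affine functions of $h$. They have the Lipschitz subgradients $g^*$ and $\tilde g$, which are therefore their gradients. Their difference is $G_\lambda/\lambda$. Finally, $|g^*|,|\tilde g|\le R$. \qed

\subsubsection{Proof of Proposition~\ref{prop:curv}}

Work in $H=L^2(\rho)$ and put $\phi(z)=\Psi_\cdot(z)\in H$. For $v\in H$, define
\[
\Lambda(v)=\log\int e^{\ip v\phi}\dd\nu_z,\qquad \pi_v\propto e^{\ip v\phi}\nu_z .
\]
The function $\Lambda$ is smooth and convex, with $\nabla\Lambda(v)=g_{\pi_v}$. Its Hessian $\Sigma_v$ is the covariance of $\phi$ under $\pi_v$, so $0\preceq\Sigma_v\preceq R^2$.

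For $t>0$, the map $v\mapsto tv+\nabla\Lambda(v)$ is the gradient of a strongly convex function and has the invertible derivative $t+\Sigma_v$. It is therefore a $C^1$ diffeomorphism of $H$. By \eqref{eq:gibbs}, the minimizer of $\frac12\|g_\pi-u\|^2+tK(\pi)$ is $\pi_v$, where $tv+\nabla\Lambda(v)=u$. Its output $\mathsf p_t(u)=\nabla\Lambda(v)$ has derivative $\Sigma_v(\Sigma_v+t)^{-1}$. Completing the square in \eqref{eq:pen} gives
\begin{align}\label{eq:prox}
g^*(h)=\mathsf p_{\sigma_1}(h),\qquad\tilde g(h)=\mathsf p_{\kappa\sigma_1}\big(\kappa h+(1-\kappa)\by\big).
\end{align}
Let $v$ and $\tilde v$ be the corresponding parameters. Then
\[
\nabla^2G_\lambda(h)=\lambda(J-\tilde J),\qquad J=\Sigma_v(\Sigma_v+\sigma_1)^{-1},\qquad\tilde J=\kappa\Sigma_{\tilde v}(\Sigma_{\tilde v}+\kappa\sigma_1)^{-1}.
\]
We have $0\preceq J\preceq1$ and $0\preceq\tilde J\preceq\kappa R^2/(R^2+\kappa\sigma_1)$. This proves the Hessian bounds given by the first entries of the minima in \eqref{eq:BL}.

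Subtracting the equations for $v$ and $\tilde v$ gives
\begin{align}\label{eq:split}
\lambda\sigma_1(\tilde v-v)+(1+\lambda)(\tilde g-g^*)=\by-g^* .
\end{align}
The two summands on the left have a nonnegative inner product, since $\nabla\Lambda$ is monotone. So each has norm at most $\|\by-g^*\|\le R+M$. For the second summand, this says $\|\nabla G_\lambda\|\le\kappa(R+M)$. For the first, it implies
\[
e^{-\omega}\le\frac{\dd\pi_{\tilde v}}{\dd\pi_v}\le e^\omega,\qquad\omega=\frac{2R(R+M)}{\lambda\sigma_1}.
\]
A variance is an infimum of mean squared deviations from constants. Hence $e^{-\omega}\Sigma_v\preceq\Sigma_{\tilde v}\preceq e^\omega\Sigma_v$.

The function $f(c)=c/(c+\sigma_1)$ is operator monotone on $[0,\infty)$. It satisfies $|f(e^{\pm\omega}c)-f(c)|\le\omega/4$, because $0\le cf'(c)\le1/4$. Also $\kappa f(c)\le\kappa c/(c+\kappa\sigma_1)\le f(c)$. Therefore
\[
\kappa(J-\omega/4)\preceq\tilde J\preceq J+\omega/4 .
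\]
Using $\lambda(1-\kappa)=\kappa$, we get $-\lambda\omega/4\preceq\nabla^2G_\lambda\preceq\kappa+\lambda\omega/4$. This gives the second entries in \eqref{eq:BL}.

Taking $\pi=\pi^*$ in \eqref{eq:pen} gives $G_\lambda\le G_\infty$. By \eqref{eq:vi1}, $F_1(h,\pi)-F_1(h,\pi^*)\ge\frac12\|g_\pi-g^*\|^2$. Hence
\[
G_\lambda(h)\ge\min_{g\in H}\big\{\tfrac12\|g-\by\|^2+\tfrac\lambda2\|g-g^*\|^2\big\}=\kappa G_\infty(h).\tag*{\qed}
\]

\subsection{Proofs in Section~\ref{sec:conv}}\label{sec:proof5}

\subsubsection{Proof of Proposition~\ref{prop:inner}}

Condition on $h=\hat h_s$. The first inner problem fits Section~\ref{sec:mfld} with $H=L^2(\rho_1)$ and $G(g)=\frac12\|g-h\|_1^2$. For the second, take $H=L^2(\rho_1)\oplus L^2(\rho_2)$ with squared norm $\kappa\|\cdot\|_1^2+(1-\kappa)\|\cdot\|_2^2$. Use the feature $z\mapsto(\Psi_\cdot(z),\Psi_\cdot(z))$ and $G(u)=\frac1{2\kappa}\|u-(h,\by)\|^2$.

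In both cases $G$ is convex, and we may take $L=1/\kappa$ and $B=(R+M)/\kappa$. Apply Propositions~\ref{prop:descent} and~\ref{prop:weak} with $\theta=0$ and $f=\Psi_\bw$. For every $\bw$, each of $\E(g_s(\bw)-g^*(\bw))^2$ and $\E(\tilde g_s(\bw)-\tilde g(\bw))^2$ is at most
\[
\frac{8R^2}{\sigma_1}\Big(e^{-\varrho_z\alpha T_{\rm in}}\Delta_z+\frac{3R^2/\kappa+\sigma_1}{N_z}+\frac{\err_z}{\varrho_z}\Big).
\]
Since $v_s-\nabla G_\lambda(h)=\lambda(g_s-g^*)-\lambda(\tilde g_s-\tilde g)$, its mean squared norm is at most $4\lambda^2$ times this bound. \qed

\subsubsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:bilevel}}

Proposition~\ref{prop:curv} verifies the hypotheses of Proposition~\ref{prop:weak} for a joint design, and Lemma~\ref{lem:grad} does so for an arbitrary one. By \eqref{eq:PL}, Proposition~\ref{prop:descent} applies with $c=1-\theta$ and $\mathsf l=\min\scrL_\lambda+3R^2L/N_x$. This gives \eqref{eq:main}. Inequality \eqref{eq:output} with $f=\Psi_\ba$ gives \eqref{eq:mainout}.

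For the corollary, $G_\infty$ is continuous, so $\scrL_\infty$ has a minimizer. Let $\mu_\infty^*$ be any minimizer. Proposition~\ref{prop:curv} gives $0\le G_\infty-G_\lambda\le(R+M)^2/(2(1+\lambda))$. Hence
\[
\scrL_\lambda(\mu_\infty^*)\le\scrL_\infty(\mu^*_\infty)\le\scrL_\infty(\mu_\lambda^*)\le\scrL_\lambda(\mu_\lambda^*)+\frac{(R+M)^2}{2(1+\lambda)} .
\]
Now \eqref{eq:growth} bounds $\kl(\mu^*_\infty,\mu^*_\lambda)$, and \eqref{eq:pinsker} gives the stated estimate. The entropy bound also shows that $\mu_\lambda^*\to\mu_\infty^*$ in total variation as $\lambda\to\infty$. So $\mu^*_\infty$ is unique. \qed

\subsubsection{Proof of Theorem~\ref{thm:sharp}}

We take $\rho$ to be a point mass, so that $H=\R$, and $d_x=d_z=1$. The neurons are
\[
\psi(x)=R\tanh(x-x_0),\qquad\phi(z)=\frac{R+a}2+\frac{R-a}2\tanh z,\qquad0\le a<R .
\]
They satisfy Assumption~\ref{ass:net}. The next lemma reduces trapping to a property of the force $-G_\lambda'$.

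\begin{lem}\label{lem:trap}
Let $u:[-R,R]\to[0,\infty)$ be continuous, nondecreasing to the left of some $r_0$ and nonincreasing to its right. Suppose that
\[
j(r)=\frac{\sigma_2}R\artanh\frac rR-u(r)
\]
fails to be nondecreasing on $(-R,R)$. Then there are $x_0$ and $\zeta_2,c>0$ such that every instance as above with $\sup_{|r|\le R}|G_\lambda'(r)+u(r)|\le c$ is trapping.
\end{lem}

\begin{proof}
\emph{Step 1: a barrier.} A primitive $\mathcal J$ of $j$ is continuous on $[-R,R]$ and is not convex. Take a maximal interval $(r_-,r_+)$ on which its convex envelope lies strictly below it. The envelope is affine there, say with slope $f_0$. Then $\mathcal J(r)-f_0r$ is globally minimal at $r_\pm$ and larger in between. Since $j\to\pm\infty$ at $\pm R$, both points are interior and $j(r_\pm)=f_0$.

Choose $b\in(r_-,r_+)$ with $j(b)>f_0$. As $j$ increases to the right of $r_0$, we have $b<r_0$. Fix $f\in(f_0,j(b))$. Because $f>f_0$, every minimizer of $\mathcal J(r)-fr$ is at least $r_+$.

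\emph{Step 2: the global minimizers lie beyond the barrier.} Define $p\in(0,1)$ by $\frac12\log\frac p{1-p}=Rf/\sigma_2$. For each $\zeta_2$, choose $x_0$ so that $\nu_x(x>x_0)=p$. As $\zeta_2\to0$, the law of $\psi$ under $\nu_x$ tends to $p\delta_R+(1-p)\delta_{-R}$. Let $\mu^v\propto e^{v\psi/\sigma_2}\nu_x$. Uniformly for bounded $v$,
\[
h_{\mu^v}\to\mathsf r(v):=R\tanh\frac{R(v+f)}{\sigma_2},\qquad K(\mu^v)\to I(\mathsf r(v)).
\]
Here $I(r)$ is the entropy of the law on $\{\pm R\}$ with mean $r$ relative to the limit law. It satisfies $\sigma_2I'(r)=\frac{\sigma_2}R\artanh\frac rR-f$.

Let $c\le1$. By \eqref{eq:gibbs}, every minimizer of $\scrL_\lambda$ is some $\mu^v$ with $v\in[-1,1+\max u]$. Every minimizer $r$ of $\mathcal J(r)-fr$ equals $\mathsf r(u(r))$, so it too corresponds to a $v$ in this interval. On this interval, $\scrL_\lambda(\mu^v)$ converges uniformly, up to an additive constant, to $\mathcal J(\mathsf r(v))-f\mathsf r(v)$ as $\zeta_2,c\to0$. Hence, for all small $\zeta_2$ and $c$, every minimizer satisfies $h_{\mu^*}\ge(b+r_+)/2$.

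\emph{Step 3: a comparison system.} The inequality $j(b)>f$ says that $\mathsf r(u(b))<b$. Fix $\bar v>u(b)$ with $\epsilon_0:=(b-\mathsf r(\bar v))/3>0$. Fix $\zeta_2$ small enough for Step 2 and for $h_{\mu^{\bar v}}\le b-2\epsilon_0$.

Let $\bar x_s^i$ follow \eqref{eq:iter} with $v_s\equiv-\bar v$ and the same noise as $x_s^i$, starting i.i.d.\ from $\mu^{\bar v}$. Since $\bar v>0$ and $\psi$ is increasing, $\mu^{\bar v}$ stochastically dominates $\nu_x$. We may therefore couple the initial points so that $x_0^i\le\bar x_0^i$. The chains $\bar x^i$ are i.i.d.

Apply Proposition~\ref{prop:descent} to one chain, with $N=1$ and $G(r)=-\bar vr$. In this case $\sigma_2\calD(q)=\sigma_2\kl(q,\mu^{\bar v})=\scrL^1(q)-\min\scrL$, and the initial gap is zero. So $\kl(\mathrm{Law}(\bar x_s^i),\mu^{\bar v})=O(\gamma)$ uniformly in $s$. For small $\gamma$ it follows that $\E\psi(\bar x^i_s)\le b-\epsilon_0$. Hoeffding's inequality gives
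\[
\mathbb P(h_{\bar X_s}>b)\le e^{-N_x\epsilon_0^2/(2R^2)} .
\]

\emph{Step 4: the iterates stay behind the barrier.} By Markov's inequality, $\mathbb P(|v_s-G_\lambda'(\hat h_s)|>c)\le\varepsilon^2/c^2$. Exclude these events and the events $\{h_{\bar X_s}>b\}$ for all $s\le S$. We show by induction that $x_s^i\le\bar x_s^i$ for all $i$.

If this holds at time $s$, then $\hat h_s\le b$. Since $u$ is nondecreasing on $[-R,b]$, we get $-v_s\le u(b)+2c\le\bar v$ for small $c$. Moreover $\psi'\ge0$, and $x\mapsto(1-\gamma\zeta_2)x+\gamma\bar v\psi'(x)$ is increasing for small $\gamma$. Hence $x_{s+1}^i\le\bar x^i_{s+1}$.

Thus $\hat h_s\le b$ for all $s\le S$. Together with Step 2, this proves the lemma after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 1]
Take $\by=R$ and $a=(1-\kappa)R/2$. Take $\zeta_1=\sigma_1$, so that $\nu_z$ and $\Lambda$ do not depend on $\sigma_1$. The number $g=\mathsf p_t(r)$ solves $g+t(\Lambda')^{-1}(g)=r$, where $\Lambda'$ is an increasing bijection from $\R$ to $(a,R)$. So $\mathsf p_t(r)\to\max(a,r)$ for $r\le R$ as $t\to0$. The convergence is uniform on $[-R,R]$, because $\mathsf p_t$ is $1$-Lipschitz. By \eqref{eq:prox}, as $\sigma_1\to0$, the force $-G_\lambda'$ converges uniformly on $[-R,R]$ to
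\[
u(r)=\lambda\big[\max\{a,\kappa r+(1-\kappa)R\}-\max\{a,r\}\big].
\]
This function is nonnegative, nondecreasing on $[-R,a]$ and nonincreasing on $[a,R]$. Near $0$ its slope is $\lambda\kappa$, so $j'(0)=\sigma_2/R^2-\lambda\kappa<0$. Lemma~\ref{lem:trap} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 2]
Take $\by=M$ and $a=0$. As $\zeta_1\to0$, the function $\Lambda$ converges to $\log\frac{1+e^{Rv}}2$ locally uniformly, together with its derivatives. So $-G_\infty'$ converges uniformly on $[-R,R]$ to $u=(M-g)g'$, where $g=g(r)\in(0,R)$ satisfies
\[
r=g+\frac{\sigma_1}R\log\frac g{R-g},\qquad g'=\frac w{w+\sigma_1},\qquad g''=\frac{\sigma_1w(R-2g)}{(w+\sigma_1)^3},\qquad w:=g(R-g).
\]
As a function of $g$, the force $u$ is a product of two positive concave functions. It is therefore log-concave, hence unimodal. Since $g$ increases with $r$, it is also unimodal in $r$.

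Consider the point where $g=\sigma_1/(2R)\le R/32$. There $\frac{31}{64}\sigma_1\le w\le\frac12\sigma_1$, and $|r|/R\le\frac{\sigma_1}{R^2}\log\frac{2R^2}{\sigma_1}<\frac14$. Using $RM/\sigma_1\ge16$, we find
\[
u'=(M-g)g''-(g')^2\ge\frac{31}{32}\cdot\frac{15}{16}\cdot\frac{31}{64}\cdot\frac8{27}\,\frac{RM}{\sigma_1}-\frac19\ge0.12\,\frac{RM}{\sigma_1}.
\]
On the other hand, $\sigma_2/(R^2-r^2)\le\frac{16}{150}RM/\sigma_1$. So $j'(r)<0$, and Lemma~\ref{lem:trap} provides a tolerance $c$. Fix $\zeta_1$ so that $|G_\infty'+u|\le c/2$ on $[-R,R]$.

By Proposition~\ref{prop:curv}, $G_\lambda\to G_\infty$ uniformly on $\R$ as $\lambda\to\infty$, with uniformly bounded second derivatives. Hence $G_\lambda'\to G_\infty'$ uniformly, and $|G_\lambda'+u|\le c$ on $[-R,R]$ for all large $\lambda$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:gen}}\label{sec:proof6}

The first lemma is a standard PAC-Bayesian bound \citep{mcallester}.

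\begin{lem}\label{lem:pac}
With probability at least $1-\delta$, the following hold for all $\mu,\pi,\pi'$ and for $j=1,2$:
\begin{align*}
|\ip{g_\pi}{g_{\pi'}}_j-\ip{g_\pi}{g_{\pi'}}_P|&\le\eta\sqrt{K(\pi)+K(\pi')+\ell},\\
|\ip{g_\pi}{h_\mu}_1-\ip{g_\pi}{Th_\mu}_P|&\le\eta\sqrt{K(\pi)+K(\mu)+\ell},\\
|\ip{g_\pi}{\by}_2-\ip{g_\pi}{Th_\circ}_P|&\le\eta\sqrt{K(\pi)+\ell}.
\end{align*}
\end{lem}
\begin{proof}
Consider the second line. Let $Z(z,x)$ be the empirical mean of $\Psi_\bw(z)\Psi_\ba(x)$ minus its expectation. The summands are bounded by $RM$, so $Z$ is sub-Gaussian with variance proxy $\eta^2/4$. Thus $\E e^{Z^2/\eta^2}\le\sqrt2$. By Fubini's theorem and Markov's inequality, $\int e^{Z^2/\eta^2}\dd(\nu_z\otimes\nu_x)\le6/\delta$ with probability at least $1-\delta/4$. On this event, Jensen's inequality and the Donsker--Varadhan inequality give
\[
\Big(\int Z\,\dd(\pi\otimes\mu)\Big)^2\le\eta^2\big(K(\pi)+K(\mu)+\ell\big)\qquad\text{for all }\pi,\mu .
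\]
The other three bounds are proved in the same way, using $\E[Y\mid W]=Th_\circ$ for the last one. A union bound finishes the proof.
\end{proof}

\begin{lem}[The gradient along segments]\label{lem:seg}
Under the hypotheses of Theorem~\ref{thm:gen}, the following holds on the event of Lemma~\ref{lem:pac}. Let $K(\mu)<\infty$, and put $h=h_\mu$, $h_t=h_\circ+t(h-h_\circ)$ and $\Delta=\|T(h-h_\circ)\|_P$. Then, for all $t\in[0,1]$,
\begin{align}\label{eq:seg}
\big|\ip{\nabla G_\lambda(h_t)}{h-h_\circ}_1-t\kappa\Delta^2\big|\le\frac\kappa4\Delta^2+\frac78\sigma_2K(\mu)+C\lambda\Es .
\end{align}
\end{lem}
\begin{proof}
Denote the expression inside the absolute value by $\chi(t)$. Put
\[
t_0=\min\Big\{1,\frac{2R^2}{\sigma_2K(\mu)}\Big\},\qquad\bar K=M_x+K(\mu),\qquad\bar M=M_z+\tau\bar K .
\]

\emph{Step 1: the inner solutions for $t\le t_0$.} By convexity, $K((1-t)\mu_\circ+t\mu)\le K(\mu_\circ)+tK(\mu)$, so Assumption~\ref{ass:1} applies to this mixture. It also applies to $\mu_\circ$. Hence both
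\[
f=Th_t\qquad\text{and}\qquad\tilde f=\kappa Th_t+(1-\kappa)Th_\circ
\]
have the form $g_\pi$ with $K(\pi)\le\bar M$. Let $\pi^*,\tilde\pi,g^*,\tilde g$ be the inner solutions at $h_t$, and set
\[
\Xi=\eta\Big(\sqrt{K(\pi^*)}+\sqrt{K(\tilde\pi)}+\sqrt{\bar M}+\sqrt{\bar K}+\sqrt\ell\Big).
\]
By Lemma~\ref{lem:pac}, each empirical inner product of two differences below is within $8\Xi$ of its population value.

Test \eqref{eq:vi1} with $f$ and \eqref{eq:vi2} with $\tilde f$. The population values of the inner product terms are $\|g^*-f\|_P^2$ and $(1+\lambda)\|\tilde g-\tilde f\|_P^2$, respectively. Adding the two inequalities and using $\lambda\le1$ gives
\[
\|g^*-f\|_P^2+\|\tilde g-\tilde f\|_P^2+\lambda\sigma_1\big(K(\pi^*)+K(\tilde\pi)\big)\le2\sigma_1\bar M+24\,\Xi .
\]
Add $\Xi$ to both sides. Apply $25\eta\sqrt k\le\lambda\sigma_1k+C\eta^2/(\lambda\sigma_1)$ with $k=K(\pi^*)$, $K(\tilde\pi)$ and $\bar M$. The entropies of $\pi^*$ and $\tilde\pi$ cancel, and we obtain
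\begin{align}\label{eq:Gamma}
\|g^*-f\|_P^2+\|\tilde g-\tilde f\|_P^2+\Xi\le C\,\Gamma,\qquad\Gamma:=\sigma_1\bar M+\frac{\eta^2}{\lambda\sigma_1}+\eta\sqrt{\bar K}+\eta\sqrt\ell .
\end{align}

\emph{Step 2: the gradient for $t\le t_0$.} We have $\nabla G_\lambda(h_t)=\lambda(g^*-\tilde g)$ and $\lambda(f-\tilde f)=t\kappa\,T(h-h_\circ)$. Therefore
\[
|\chi(t)|\le8\lambda\Xi+\lambda\big(\|g^*-f\|_P+\|\tilde g-\tilde f\|_P\big)\Delta\le\frac\kappa4\Delta^2+C_1\lambda\Gamma
\]
for an absolute constant $C_1$. The last step uses Young's inequality, $\lambda^2/\kappa\le2\lambda$ and \eqref{eq:Gamma}. Choose $c_0=1/(16C_1)$. Then
\[
C_1\lambda\sigma_1\tau\bar K\le\frac{\sigma_2\bar K}{16},\qquad C_1\lambda\eta\sqrt{\bar K}\le\frac{\sigma_2\bar K}{16}+\frac{4C_1^2\lambda^2\eta^2}{\sigma_2}.
\]
It follows that $|\chi(t)|\le\frac\kappa4\Delta^2+\frac18\sigma_2K(\mu)+C\lambda\Es$ for $t\le t_0$.

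\emph{Step 3: $t>t_0$.} In this case $2R^2=t_0\sigma_2K(\mu)$. By Lemma~\ref{lem:grad}, $\chi$ is Lipschitz with constant $4R^2(\lambda+\kappa)\le6R^2$. Hence
\[
|\chi(t)-\chi(t_0)|\le6R^2(1-t_0)=3t_0(1-t_0)\sigma_2K(\mu)\le\tfrac34\sigma_2K(\mu).
\]
Together with Step 2, this proves \eqref{eq:seg}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:gen}}

Fix data in the event of Lemma~\ref{lem:pac}. Evaluating \eqref{eq:seg} at $t=1$, and then integrating it over $t\in[0,1]$, gives
\begin{align}
\ip{\nabla G_\lambda(h)}{h-h_\circ}_1&\ge\tfrac{3\kappa}4\Delta^2-\tfrac78\sigma_2K(\mu)-C\lambda\Es,\label{eq:a}\\
\big|G_\lambda(h)-G_\lambda(h_\circ)-\tfrac\kappa2\Delta^2\big|&\le\tfrac\kappa4\Delta^2+\tfrac78\sigma_2K(\mu)+C\lambda\Es.\label{eq:b}
\end{align}

The empirical measure of the particles has infinite entropy, so we apply these bounds to $\bar\mu_X$ instead. Let $N=N_x$ and $X\sim q$. Lemma~\ref{lem:avg} gives $\E K(\bar\mu_X)\le K_N(q)$. It also gives $\E\|h_X-h_{\bar\mu_X}\|\le R/\sqrt N$ in both $\|\cdot\|_1$ and $\|\cdot\|_P$. On functions bounded by $R$, each of the maps
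\[
h\mapsto\ip{\nabla G_\lambda(h)}{h-h_\circ}_1,\qquad h\mapsto G_\lambda(h),\qquad h\mapsto\kappa\|T(h-h_\circ)\|_P^2
\]
is $4\lambda R$-Lipschitz in one of these two norms.

Put $\calR(q)=\E_q\|T(h_X-h_\circ)\|_P^2$ and $\mathsf e=C\lambda(\Es+R^2/\sqrt N)$, with $C$ large enough. Take expectations in \eqref{eq:a} and \eqref{eq:b}, and use $\sigma_2K(\mu_\circ)\le\lambda\Es$. Combining the first of these with Lemma~\ref{lem:loo} for $\mu=\mu_\circ$, we obtain
\begin{gather}
\sigma_2\calD(q)\ge\tfrac{3\kappa}4\calR(q)+\tfrac18\sigma_2K_N(q)-\mathsf e,\label{eq:c}\\
\tfrac\kappa4\calR(q)-\mathsf e\le\scrL_\lambda^N(q)-\scrL_\lambda(\mu_\circ)\le\tfrac{3\kappa}4\calR(q)+\tfrac{15}8\sigma_2K_N(q)+\mathsf e .\label{eq:d}
\end{gather}
Therefore
\[
\sigma_2\calD(q)\ge\tfrac1{15}\big(\scrL^N_\lambda(q)-\scrL_\lambda(\mu_\circ)-16\mathsf e\big)\qquad\text{for every }q .
\]
Proposition~\ref{prop:descent} with $c=1/15$ and $\mathsf l=\scrL_\lambda(\mu_\circ)+16\mathsf e$ now yields
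\[
\scrL^N_\lambda(q_S)-\scrL_\lambda(\mu_\circ)\le16\mathsf e+e^{-\varrho\gamma S/15}\Delta_0+\frac{15\,\err}\varrho\le C\lambda(\Es+\Eo).
\]
The left inequality in \eqref{eq:d} and $\kappa\ge\lambda/2$ give the risk bound. Finally, \eqref{eq:b} implies $\min\scrL_\lambda\ge\scrL_\lambda(\mu_\circ)-C\lambda\Es$, which gives the bound on $\calH(S)$. \qed

\end{document}
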